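# The least delayed excitation that sustains activity in populations of identical excitable quadratic integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much recurrent excitation is needed to keep a population of identical, noiseless, excitable quadratic integrate-and-fire neurons firing, when the coupling is all-to-all through δ-pulses with one fixed delay. Let $K$ and $D>0$ be the coupling and the delay in the natural units of the neuron. If $K<\min\{4,\,1+\coth D\}$, activity dies out from every initial condition, and the number of spikes per neuron obeys an explicit bound independent of the network size. This threshold is sharp for networks of even or infinite size. The exact firing rate equations, which describe Lorentzian voltage distributions, have a different threshold. For $K<\min\{2\pi,\,1+\coth D\}$ all their solutions with positive rate converge to rest after a bounded number of spikes, and above this value no such bound exists. The two thresholds differ exactly when $D<\frac12\ln 2$. Between them, two equal halves of the network can fire in stable alternation forever, although the firing rate equations predict extinction.

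## I. Introduction

An excitable neuron is silent unless it is stimulated. A population of such neurons can nevertheless stay active through recurrent excitation, and this is a standard model of working memory. The outcome depends on spike timing as well as on coupling strength. A pulse that arrives just after a neuron has fired is largely wasted, so that synchrony can switch a network off [1]. A synaptic delay works the other way, because it gives the neurons time to recover.

Quadratic integrate-and-fire (QIF) neurons are well suited to this problem, since large populations of them obey exact firing rate equations (FRE) [2,3]. Building on [4], Devalle, Montbrió and Pazó [5] obtained the phase diagram of these equations with delay. For identical excitable neurons they found two ways of staying active. An asynchronous state exists above a line $J_{\rm sn}$, and a fully synchronized state exists above a line $J_c$. Below both lines, their Fig. 1 marks rest as the only attractor. That identification rests on the existence conditions of the two states, and it concerns Lorentzian voltage distributions.

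In this paper we ask whether some other firing pattern is cheaper than both. In other words, what is the least excitation that sustains activity, over all possible patterns?

The closest earlier work concerns particular solutions. Dipoppa *et al.* [6] computed the splay states of finite excitable networks without delay, together with their Floquet spectra. Laing and Krauskopf analyzed the periodic solutions of one excitable neuron with delayed feedback [7] and of a delay-coupled pair, including alternating solutions [8]. Local bifurcations of identical populations with distributed delays are studied in [9]. We know of no sharp lower bound for a delayed population that covers all initial conditions. Such a bound must control arbitrarily many spikes in transit, with arbitrary timing.

For identical, noiseless neurons we obtain three results:

- The extinction boundary of the network consists of the line $J_c$ and a line $J=4\sqrt{|\bar\eta|}$ that does not appear in [5] (Theorem 1). The second piece is sharp for even or infinite network size.
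- For the FRE, rest attracts every solution with positive rate in the whole region below $J_c$ and $J_{\rm sn}$ (Theorem 2). This proves the identification made in [5].
- Between these two boundaries, the network has a state of two equal clusters that is nonlinearly stable, even against splitting of the clusters (Theorem 3).

Sections II and III introduce the network and the FRE. Sections IV and V prove extinction for each. Section VI treats the two-cluster state and assembles the phase diagram, and Sec. VII discusses what remains open.

## II. Model description

In the units of [5], the voltages obey $\dot V_j=V_j^2+\bar\eta+J\,r(t-1)$, where $r$ is the population firing rate. A neuron spikes at $V=+\infty$ and restarts from $-\infty$. We take $\bar\eta<0$ and $J>0$, and set
$$D=\sqrt{|\bar\eta|},\qquad K=J/\sqrt{|\bar\eta|},\qquad C=\coth D .$$
Dividing voltage by $\sqrt{|\bar\eta|}$ and multiplying time by it gives
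$$dV=(V^2-1)\,dt+dQ,\qquad Q(t)=K\,R(t-D). \tag{1}$$
Here $R(t)$ is the mean number of spikes per neuron in $(0,t]$. Rest is at $V=-1$ and threshold is at $V=1$. We call an increment of $Q$ an *input*, and write $R_\infty=\lim_{t\to\infty}R(t)$.

An initial condition consists of a probability distribution of voltages and a nondecreasing, right-continuous history $R$ on $[-D,0]$ with $R(0)=0$. The number of spikes per neuron initially in transit is $h=-R(-D)$. A distribution with $N$ equal atoms describes a network of $N$ neurons. As in [5], each neuron also receives its own spikes.

The substitution $V=-\dot u/u$ makes Eq. (1) linear:
$$d\dot u=u\,(dt-dQ). \tag{2}$$
Spikes are the zeros of $u$. With $\hat u=\dot u+Qu$, Eq. (2) becomes
$$\frac{d}{dt}\binom{u}{\hat u}=\begin{pmatrix}-Q&1\\1-Q^2&Q\end{pmatrix}\binom{u}{\hat u}. \tag{3}$$
Solving over successive intervals of length $D$ gives a unique solution for all $t>0$.

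We traverse each jump of $Q$ continuously, with the clock stopped. An *instant* is a point of the resulting completed graph of $Q$. Away from spikes, voltages are locally Lipschitz along this graph. We use three elementary facts.

**(F1)** The spikes of two different solutions of Eq. (1) interlace, and their voltages keep their order as long as neither spikes. This is Sturm's separation theorem.

**(F2)** The levels $V=\pm1$ can only be crossed upwards. If $-1\le x_1\le x_2\le1$, raising a voltage from $x_1$ or below to $x_2$ needs input at least $x_2-x_1$, because the drift is nonpositive on $[-1,1]$.

**(F3)** If a neuron spiked at time $T$, has had $V<0$ ever since, and has received input $I$, then
$$V(t)\le-\coth(t-T)+I.$$
Indeed, take $u>0$ and $S=\sinh(t-T)$. Equation (2) gives $V+\coth(t-T)=(uS)^{-1}\int uS\,dQ$, and $uS$ is increasing. In particular, going from a spike to $V=-1$ within time $D$ needs input at least $C-1$. By the symmetry $(t,V)\to(-t,-V)$, so does going from $V=1$ to a spike within time $D$.

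## III. Firing rate equations

A Lorentzian voltage distribution with center $v$ and half-width $y=\pi r$ stays Lorentzian, and [2,4]
$$\dot y=2yv,\qquad \dot v=v^2-1-y^2+\kappa\,y(t-D),\qquad \kappa=K/\pi. \tag{4}$$
We allow any $y(0)>0$, any $v(0)$, and any bounded measurable history $y\ge0$. Each such solution is a solution of the model of Sec. II, with $\dot R=y/\pi$.

In our units, the three relevant lines of [5] are
$$K_{\rm sn}=2\pi,\qquad K_c=1+C,\qquad K_s=2C .$$
An asynchronous equilibrium exists for $K\ge2\pi$. For $K>K_c$ full synchrony is self-sustained, since each pulse lifts all neurons from $-C$ to $K-C>1$. This orbit becomes stable at $K_s$.

## IV. Extinction in the network

**Theorem 1.** *Let $D>0$ and $0<K<\min\{4,K_c\}$. For every initial condition,*
$$R_\infty\le\frac{K(2+h)}{K_c-K}+\frac{8}{4-K}. \tag{5}$$

By (F1), the spike counts of any two neurons differ by at most one, so every neuron stops firing. The proof first uses $K<K_c$ to limit the spikes in transit. It then uses $K<4$ to push down an upper bound on the voltage half a cycle after firing.

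### A. Probe neurons

For $0<s<R_\infty$, let $T(s)=\min\{t:R(t)\ge s\}$. *Probe $s$* is the solution of Eq. (1) that spikes at $T(s)$. Probes receive the input but do not contribute to it. Let $\alpha(s)$ be the first instant at which $Q=Ks$. It occurs at time $T(s)+D$, and the input between $\alpha(s)$ and $\alpha(s')$ is $K(s'-s)$.

*If $s+1<R_\infty$, the next spike of probe $s$ is at $T(s+1)$.* To see this, let $P(t)$ be the next spike of the solution that spikes at $t$. If $P(T(s))$ were infinite, each neuron would fire at most once in $[T(s),\infty)$, and we would have $R_\infty\le s+1$. So $P$ is finite, continuous and increasing on $[0,T(s)]$. By (F1), each neuron fires exactly once in $(t,P(t)]$. Hence $R(P(t))=R(t)+1$, and the claim follows.

Probes $s$ and $s+1$ are therefore the same solution. From now on all labels are understood to be smaller than $R_\infty$.

### B. The spikes in transit

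For $s>1$, let $\theta(s)$ be the first instant after $T(s-1)$ at which probe $s$ reaches threshold. Let $b(s)\ge0$ be the input between $\theta(s)$ and $\alpha(s)$.

**Lemma 1.** *Let $0<K<K_c$ and $s_0=2+K(2+h)/(K_c-K)$. For $s>s_0$ we have $b(s)\le K-2$. Moreover, probe $s$ stays below rest from $T(s)$ to $\alpha(s)$, and its voltage at $\alpha(s)$ is at most $-C+b(s)$.*

*Proof.* Let $s>1$. Suppose that, after its spike at $T(s)$, probe $s$ does not reach $-1$ before $\alpha(s)$. By (F2), it needs input at least $2$ between $\alpha(s)$ and $\theta(s+1)$, so $b(s+1)\le K-2$.

Otherwise, by (F3) and (F2), the input between $\theta(s)$ and $\theta(s+1)$ is at least $(C-1)+2=K_c$. This input equals $b(s)+K-b(s+1)$. In both cases,
$$b(s+1)\le\max\{K-2,\ b(s)-(K_c-K)\}.$$
For $1<s\le2$ we have $b(s)\le K(2+h)$. Iterating, and using $b\ge0$, gives $b(s)\le K-2$ for $s>s_0$. Since $K-2<C-1$, the other claims follow from (F3). ∎

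### C. The cost of driving two neurons

Suppose that one neuron must be taken from a level $x$ to a spike, while another is taken from rest to $x$. Done separately, the two tasks cost at least $(1-x)+(1+x)=2$. The next lemma shows that a shared input saves little, provided that the second neuron never overshoots $x$.

**Lemma 2.** *Let $|x|<1$ and $\gamma>0$, and assume that $\gamma\ge3$ or $D\ge1/4$. Let $X$ and $W$ solve $dV=(V^2-1)dt+dQ$ between instants $t_i$ and $t_f$, with the same arbitrary nondecreasing $Q$. Suppose that:*

1. *$X(t_i)\le x$, and $X$ spikes at least a time $D$ before $t_f$;*
2. *$W(t_i)\le\min\{-1,\,x-\gamma\}$, $W\le x$ throughout, and $W(t_f)=x$.*

*Then the total input satisfies $I\ge2-\max\{0,\ 1/\gamma-1/2\}$.*

*Proof.* We may assume $I<2$. We may also assume $X(t_i)=x$, since raising $X(t_i)$ advances its spike. Let $t_0$, $t_1$ and $t_2$ be the first instants at which $W=-1$, $X=1$ and $X$ spikes, respectively. If $t_1\le t_0$, then (F2) gives $I\ge2$. Hence $t_0<t_1<t_2$.

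On subintervals of $[t_0,t_f]$, define the leak of $W$ by
$$L[t,t']=\int_t^{t'}(1-W^2)\,dt\ \ge0 .$$
Let $I_0$ be the input before $t_0$. Integrating the equation for $W$ gives
$$I=I_0+1+x+L[t_0,t_f]. \tag{6}$$
Splitting the input at $t_1$ instead gives $I\ge(1-x)+(x-W(t_1))+L[t_1,t_2]$. Therefore
$$L[t_1,t_2]<1+W(t_1). \tag{7}$$

*Step 1: $W$ becomes positive before $t_2$.* Until $t_2$, the gap $g=X-W$ is positive and obeys $\dot g=g(g+2W)$. The function $A=(1-W^2)/g$ satisfies
$$dA=-(1-W^2)\,dt-\frac{2W}{g}\,dQ. \tag{8}$$
It equals $1+W(t_1)$ at $t_1$ and tends to $0$ at $t_2$. If $W\le0$ held on $[t_1,t_2)$, Eq. (8) would contradict Eq. (7). So $W>0$ somewhere in that interval, and in particular $x>0$.

*Step 2: a lower bound on the leak.* Put $B=(1-x^2)/(g+x)$. On $[t_0,t_2)$ the inequality
$$-\dot B=\frac{(1-x^2)\,g\,(g+2W)}{(g+x)^2}\le1-W^2 \tag{9}$$
holds in each of the following cases.

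- If $W\ge0$, then $g(g+2W)\le(g+x)^2$ and $1-x^2\le1-W^2$.
- If $W<0$ and $B\le A$, then $-\dot B\le Bg\le Ag=1-W^2$.
- If $W<0$ and $g\le2$, then $-\dot B\le\max\{0,1+2W/g\}\le1+W\le1-W^2$.

Wherever $A<B$ we have $W<0$, so Eq. (8) gives $dA\ge-(1-W^2)dt$ there. Together with the first two cases, this shows that $d\min\{A,B\}\ge-(1-W^2)dt$. Hence $L[t_1,t_2]\ge\min\{A(t_1),B(t_1)\}$, and by Eq. (7) this minimum is $B(t_1)$.

On $[t_0,t_1]$ we have $g\le2$, so Eq. (9) holds throughout. With $X_0=X(t_0)\in(-1,1)$, we obtain
$$L[t_0,t_2]\ge B(t_0)=\frac{1-x^2}{1+x+X_0}. \tag{10}$$

*Step 3: a lower bound on $I_0$.* Equations (6) and (10), with $I<2$, give
$$I_0<\frac{(1-x)X_0}{1+x+X_0}.$$
Thus $X_0>0$ and $I_0<X_0$. By (F2), $X$ is positive on $[t_i,t_0]$. On this interval, $G=X+(1-X^2)/g$ satisfies
$$dG=(1-2X/g)\,dQ\le dQ .$$
Since $G(t_0)=1$ and $G(t_i)\le x+(1-x^2)/\gamma$, we get $I_0\ge1-x-(1-x^2)/\gamma$. Inserting this and Eq. (10) into Eq. (6) yields
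$$I-2\ge(1-x^2)\Big(\frac1{2+x}-\frac1\gamma\Big)+L[t_2,t_f]. \tag{11}$$

*Step 4: the leak during the delay.* If $\gamma\ge3$, Eq. (11) contradicts $I<2$. Hence $D\ge1/4$. By Eq. (6) the total leak is less than $1-x$, and by Step 1, $W$ was positive before $t_2$. So $x-1<W\le x$ on $[t_2,t_f]$, and there
$$1-W^2\ge\min\{1-x^2,\ x(2-x)\}\ge x(1-x^2).$$
Thus $L[t_2,t_f]\ge x(1-x^2)/4$. Because $\frac1{2+x}+\frac x4\ge\frac12$, Eq. (11) gives $I-2\ge(1-x^2)(\frac12-\frac1\gamma)$. ∎

### D. Proof of Theorem 1

If $K<2$, Lemma 1 and $b\ge0$ force $R_\infty\le s_0$, which implies Eq. (5). Otherwise put $k=K/2\in[1,2)$ and $\delta=2-k$.

For $s>s_0+\frac12$, let $M(s)$ be the voltage of probe $s-\frac12$ at $\alpha(s)$. This probe was below rest at $\alpha(s-\frac12)$ and has received input $k<2$ since then. So it has not reached threshold again, and $M(s)\le k-1$.

Suppose that $M(s)\le x$ for all $s>s_1$, where $|x|<1$ and $s_1\ge s_0+\frac12$. We claim that
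$$M(s)\le x-\delta/2\qquad\text{for all } s>s_1+1. \tag{12}$$

Let $s>s_1+\frac12$. At $\alpha(s-\frac12)$, probe $s$ has voltage $M(s-\frac12)\le x$, so it still needs input at least $1-x$ to reach threshold. Hence
$$b(s)\le k-1+x. \tag{13}$$

We apply Lemma 2 between $\alpha(s)$ and $\alpha(s+\frac12)$. We take $X$ to be probe $s-\frac12$, $W$ to be probe $s$, and $\gamma=K_c-k>k$. The hypotheses are checked as follows.

- If $D<1/4$, then $C>4$ and $\gamma>3$.
- $X$ starts at $M(s)\le x$ and spikes at $T(s+\frac12)$, a time $D$ before the end.
- By Lemma 1 and Eq. (13), $W$ starts below $-1$ and no higher than $x-\gamma$.
- Let $s\le s'\le s+\frac12$. At $\alpha(s')$, the last spike of probe $s'-\frac12$ is no later than the last spike of $W$. By (F1), $W\le M(s')\le x$ at that instant. Every other instant follows some $\alpha(s')$ with no input in between, so $W\le x$ throughout.

To make $W$ end at $x$, append an artificial pulse of size $x-M(s+\frac12)$. Lemma 2 then gives
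$$k+x-M(s+\tfrac12)\ \ge\ 2-\Big(\frac1k-\frac12\Big)\ \ge\ 2-\frac\delta2 ,$$
which is Eq. (12).

Now let $x_n=k-1-n\delta/2$, and let $n$ be the first integer with $x_n<1-k$. Then $x_n>-1$ and $n\le1+4(k-1)/\delta$. By Eq. (12), $M(s)\le x_n$ for $s>s_0+\frac12+n$. By Eq. (13), any label $s>s_0+1+n$ would have $b(s)<0$, which is impossible. Therefore
$$R_\infty\le s_0+1+n\le s_0-2+4/\delta,$$
which is Eq. (5). ∎

## V. Extinction in the firing rate equations

For Lorentzian distributions, the constant $4$ can be raised to $2\pi$.

**Theorem 2.** *Let $D>0$ and $0<K<\min\{2\pi,K_c\}$. Every solution of Eq. (4) with $y(0)>0$ converges to the rest state $(y,v)=(0,-1)$, and*
$$R_\infty\le\frac{K(2+h)}{K_c-K}+c(K,D)$$
*with a constant independent of the initial condition. If instead $K>\min\{2\pi,K_c\}$, then $R_\infty$ admits no finite bound in terms of $K$, $D$ and $h$.*

For $K<4$ the bound follows from Theorem 1. In Secs. V A and V B we therefore assume $4\le K<\min\{2\pi,K_c\}$. Then $\kappa<2$ and $C>3$, so that $2D<\ln2$. We may also assume $R_\infty>s_0$. We write $t_*=T(s_0)$ and $q(t)=\kappa y(t-D)$.

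### A. The rate cannot concentrate

Let $t>t_*$ and $s=R(t)$. By Lemma 1, $b(s)\le K-2<C-1$. By (F3), probe $s$ must then have reached threshold before time $t-D$. Hence $K[R(t)-R(t-2D)]\le b(s)\le K-2$.

For $t\ge t_*+D$ and $0<\ell\le D$, it follows that
$$\Phi_t(\ell):=\int_{t-\ell}^{t+\ell}y\,dt'\ \le\ \frac{K-2}{\kappa}\ <\ \pi-1. \tag{14}$$

The function
$$u=\exp\Big[-\int(v+iy)\,dt\Big]\ \propto\ y^{-1/2}\exp\Big[-i\int y\,dt\Big] \tag{15}$$
solves Eq. (2). So the real solution that vanishes at $t-\ell$ with unit slope is positive on $(t-\ell,t+\ell]$, and its final value is $\sin\Phi_t/\sqrt{y(t-\ell)y(t+\ell)}$. Since $q\ge0$, Sturm comparison bounds this value by $\sinh2\ell$. The inequality of arithmetic and geometric means gives
$$\frac{d\Phi_t}{d\ell}=y(t+\ell)+y(t-\ell)\ge\frac{2\sin\Phi_t}{\sinh2\ell}. \tag{16}$$

This has two consequences. First, $\tan(\Phi_t/2)/\tanh\ell$ is nondecreasing in $\ell$. Comparing $\ell\to0$ with $\ell=D$ gives
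$$y(t)\le C\cot\tfrac12<2C\qquad(t\ge t_*+D). \tag{17}$$
Thus $\dot v\ge v^2-1-4C^2$. Since $v$ is finite at all times, comparison with this Riccati equation bounds $|v|$ on $[t_*+2D,\infty)$ by a constant that depends only on $D$.

Second, Eqs. (14) and (16), with $2D<\ln2$, give
$$\frac{d\ln\Phi_t}{d\ln\ell}\ge\frac{\sin1}{\pi-1}\cdot\frac{\ln2}{\sinh(\ln2)}=0.363\ldots>\frac13 .$$
Hence $\Phi_t(\ell)\le\Phi_t(D)(\ell/D)^{1/3}$. Let $m(t)=\int_t^{t+D}q\,dt'$ be the input in transit at time $t$. For $t\ge t_*+2D$,
$$\int_{t-D}^t m\,dt'=\kappa\int_0^D\Phi_{t-D}(\ell)\,d\ell\le\frac34(K-2)D<\frac34. \tag{18}$$
The last step uses $(K-2)D<(C-1)D=2D/(e^{2D}-1)<1$.

### B. An increasing functional

Put $\psi=1/y$ and $\psi_D=\psi(t-D)$. Then $\dot\psi=-2v\psi$ and $q\psi_D=\kappa$. Equation (4) gives
$$\frac{d}{dt}\Big(\frac12\psi\dot\psi\Big)=\frac34\dot\psi^2+\psi^2+1-q\psi^2,$$
and we can write
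$$q\psi^2=q(\psi-\psi_D)^2+2\kappa\psi-\kappa\psi_D .$$
For $t\ge t_*+2D$, define the functional of Lyapunov–Krasovskii type
$$\mathcal E=\frac12\psi\dot\psi+\kappa\int_{t-D}^t\psi\,dt'-\frac34\int_{t-D}^t\frac{\dot\psi(t')^2}{m(t')}\Big(\int_t^{t'+D}q\,dt''\Big)dt' .$$
Its derivative is
$$\dot{\mathcal E}=\psi^2+1-\kappa\psi+q\left[\frac34\int_{t-D}^t\frac{\dot\psi^2}{m}\,dt'-(\psi-\psi_D)^2\right].$$
The bracket is nonnegative, by the Cauchy–Schwarz inequality and Eq. (18). With Eq. (17), we obtain
$$\dot{\mathcal E}\ge(2-\kappa)\psi\ge\frac{2-\kappa}{4C^2}\,y. \tag{19}$$

Call a time $t\ge t_*+3D$ *active* if $y(t)\ge1/2$. At an active time, the bound on $|v|$ gives bounds on $\psi$ and $\dot\psi$ throughout $[t-D,t]$. Also, the inner integral in $\mathcal E$ is at most $m(t')$. So at active times $|\mathcal E|$ is bounded by a constant that depends only on $D$. By Eq. (19), the increase of $R$ between any two active times is bounded in terms of $K$ and $D$.

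Now consider an interval after $t_*+3D$ with no active time. During its first $D$ time units, $R$ increases by less than $1$. After that $q<1$, so no voltage can cross $0$ upwards, and each neuron fires at most once. Such an interval contributes at most $2$ to $R_\infty$. This covers the periods before and after all active times. Finally, Eq. (14) gives $R(t_*+3D)\le s_0+2$. Adding these contributions proves the bound in Theorem 2.

### C. Convergence and sharpness

Whenever $R_\infty<\infty$, the input $q$ is integrable. Levinson's theorem [10] then says that $\ddot u=(1-q)u$ has a basis of real solutions with $(u,\dot u)=e^{\pm t}[(1,\pm1)+o(1)]$. The real and imaginary parts of Eq. (15) are independent, so this solution has a nonzero growing component. Hence $v+iy=-\dot u/u\to-1$.

If $K>2\pi$, the asynchronous equilibrium has $R_\infty=\infty$. If $K>K_c$, take $h=0$ and $v(0)=K-C$, and let $y(0)\to0$. Solutions of Eq. (3) depend continuously on $Q$ under bounded almost-everywhere convergence. By induction over delay intervals, $R(t)$ converges to the staircase of the synchronized orbit at each of its continuity points. Hence $R_\infty\to\infty$. This completes the proof of Theorem 2. ∎

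## VI. Self-sustained activity below the lines of the firing rate equations

### A. The alternating state

Let $4<K\le K_s$ and $k=K/2$, and define $\tau$ by $\coth\tau=k/2$. Since $\coth2D=(C+1/C)/2>k/2$, we have $\tau>2D$.

Suppose that pulses of size $k$ arrive at the times $j\tau+D$. The values $u_j$ of a solution of Eq. (2) at these times satisfy
$$u_{j+1}+u_{j-1}=(2\cosh\tau-k\sinh\tau)\,u_j=0 .$$
So $u(t+2\tau)=-u(t)$. The solution that vanishes with unit slope at a time $\vartheta$ near $0$ takes the positive values
$$p_1=\sinh(D-\vartheta),\qquad p_2=\sinh(\tau-D+\vartheta)$$
at the next two pulses, and vanishes again at $\vartheta+2\tau$. Two halves of the population can therefore fire at the even and the odd multiples of $\tau$, respectively.

This is the two-cluster version of the two-neuron splay state of [6]. Because every neuron is periodic under this input, spreading a cluster is a neutral perturbation. Linear analysis cannot decide stability.

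Consider alternating volleys $j=0,1,2,\dots$, in each of which one half of the population fires once. Let $t_j$ be the mean spike time of volley $j$, and let $w_j$ be its duration. Define the lag and the spread by
$$\xi_j=t_{j+1}-t_j-\tau,\qquad \sigma_j=\tfrac12k^2\,\langle|t-t'|\rangle,$$
where $t$ and $t'$ are independently drawn spike times of volley $j$.

**Theorem 3.** *Let $D>0$, $4<K\le K_s$ and $\Gamma>0$. There are $\epsilon_0>0$ and $\Lambda$, depending only on $K$, $D$ and $\Gamma$, such that the following holds for $0<\epsilon<\epsilon_0$. Suppose that the two halves fire consecutive volleys $0$ and $1$, with no older spikes in transit, and that*
$$|\xi_0|,\ \sigma_0,\ \sigma_1\le\epsilon^2,\qquad w_0\le\Gamma\sigma_0,\qquad w_1\le\Gamma\sigma_1 .$$
*Then they alternate forever, with $w_j\le\Lambda\epsilon$ and $|\xi_j|\le\Lambda\epsilon$ for all $j$.*

For a network of even size $N$, the condition $w\le\Gamma\sigma$ holds automatically with $\Gamma=N$. The alternating state is then orbitally stable, and an open set of initial voltages fires forever. For volleys of a fixed shape the constants do not depend on $N$, and infinite populations are included.

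*Proof.* All implied constants depend only on $K$, $D$ and $\Gamma$.

*Step 1: a spread volley acts as a weaker pulse.* While volley $j$ arrives, shift $Q$ so that it runs from $0$ to $k$. The transfer matrix of Eq. (3) over this window is the identity, plus the integral of the coefficient matrix, plus $O(w_j^2)$.

A single pulse of size $k$ at $t_j+D$ has the same $\int Q\,dt$ over the window. Its $\int Q^2dt$ is larger by $\int Q(k-Q)\,dt=\sigma_j$. Up to a matrix error $O(w_j^2)$, the volley thus acts as one pulse of size $k-\sigma_j$ at $t_j+D$.

*Step 2: the return map.* Suppose that $w_j$, $w_{j+1}$ and $\xi_j$ are $O(\epsilon)$. To first order, weakening a pulse by $\sigma$ delays the next spike by $\sigma u^2$, where $u$ is the unperturbed solution at that pulse. Postponing a pulse by $\xi$ delays the spike by $-k\xi u(\dot u_-+\dot u_+)$, where $\dot u_\pm$ are the slopes on its two sides. At the second pulse, $\dot u_-+\dot u_+=-2p_1/\sinh\tau$.

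A neuron that fires at $t_j+\vartheta$ therefore fires next at
$$t_j+\vartheta+2\tau+p_1^2\sigma_j+p_2^2\sigma_{j+1}+\frac{2k\,p_1p_2}{\sinh\tau}\,\xi_j+O(\epsilon^2). \tag{20}$$
The spike time is a smooth function of $\vartheta$ and of the transfer matrices, so Eq. (20) also holds after differentiation in $\vartheta$.

From now on $p_1$ and $p_2$ are evaluated at $\vartheta=0$. Put
$$\mu=\frac{2k\,p_1p_2}{\sinh\tau}-1,\qquad C'=\coth(\tau-D).$$
Since $p_1p_2\le\sinh^2(\tau/2)$, we have $0<1+\mu\le\cosh\tau/\cosh^2(\tau/2)<2$. So $|\mu|<1$. Since $\tau>2D$, we also have $p_2>p_1$ and $C'<C$.

Averaging Eq. (20) over the volley gives
$$\xi_{j+1}=\mu\xi_j+p_1^2\sigma_j+p_2^2\sigma_{j+1}+O(\epsilon^2). \tag{21}$$
Differentiating it gives $w_{j+2}=w_j[1+O(\epsilon)]$ and
$$\sigma_{j+2}=\sigma_j\exp\big[-2Cp_1^2\sigma_j+2C'p_2^2\sigma_{j+1}-(C-C')(1+\mu)\xi_j+O(\epsilon^2)\big]. \tag{22}$$

*Step 3: conserved quantities.* Wronskians of solutions of Eq. (2) are constant. This is the linear form of the Watanabe–Strogatz constants of motion [11]. Normalize each neuron by $|\dot u|=1$ at its spike in volley $0$ or $1$. Let $a$ denote its value of $|\dot u|$ at its spike in volley $j$ or $j+1$.

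Under the assumptions of Step 2, the Wronskian of two neurons from different halves has modulus $aa'\omega[1+O(\epsilon)]$. Here $\omega>0$ is the value at time $\tau$ of the unperturbed solution with $\vartheta=0$. Comparing with $j=0$ gives $aa'=1+O(\epsilon)$ for every such pair, uniformly in $j$.

For two neurons of the same half that fire at $t$ and $t'$, the modulus is $aa'\sinh|t-t'|$. So, up to factors $1+O(\epsilon)$, all time differences in one half have been multiplied by a common factor, and those in the other half by its inverse. Therefore
$$w_j\le2\Gamma\sigma_j,\qquad w_{j+1}\le2\Gamma\sigma_{j+1},\qquad\sigma_j\sigma_{j+1}\le2\epsilon^4. \tag{23}$$

*Step 4: a trapping region.* Set
$$\beta=\frac{C-C'}{1-\mu}>0,\qquad Z_j=\sigma_je^{-\beta\xi_j},\qquad\Lambda_0=\frac{3(p_1^2+p_2^2)}{1-|\mu|}.$$
We show by induction that $|\xi_i|\le\Lambda_0\epsilon$, $Z_i\le\epsilon$ and $w_i\le2\Gamma\sigma_i$ for all $i$. For $i=0,1$ this follows from the hypotheses and Eq. (21).

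Assume that it holds for $i\le j+1$. By Eq. (22), the spreads $\sigma_j$, $\sigma_{j+1}$ and $\sigma_{j+2}$ are at most $2\epsilon$. Also $w_{j+2}=O(\epsilon)$, so Steps 2 and 3 apply to volleys $j+1$ and $j+2$. They give $w_{j+2}\le2\Gamma\sigma_{j+2}$ and $|\xi_{j+2}|\le\Lambda_0\epsilon$.

It remains to bound $Z_{j+2}$. We have $Z_{j+2}=Z_j[1+O(\epsilon)]$, which suffices if $Z_j\le\epsilon/2$. Otherwise $\sigma_j\ge\epsilon/4$, and Eq. (23) gives $\sigma_{j+1}=O(\epsilon^3)$. Using Eq. (21) twice,
$$\xi_{j+2}=\mu^2\xi_j+(p_2^2+\mu p_1^2)\sigma_j+O(\epsilon^2).$$
When this is combined with Eq. (22), the terms in $\xi_j$ cancel:
$$\ln\frac{Z_{j+2}}{Z_j}=-\big[2Cp_1^2+\beta(p_2^2+\mu p_1^2)\big]\sigma_j+O(\epsilon^2).$$
The bracket is positive and $\sigma_j\ge\epsilon/4$, so $Z_{j+2}<Z_j$ for small $\epsilon$. This closes the induction. ∎

The mechanism is that the wider volley delivers the weaker pulse, and this imbalance compresses it.

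### B. Phase diagram

Suppose that $K>\min\{4,K_c\}$. If $K>K_c$, full synchrony persists for every $N$. Otherwise $4<K\le K_c<K_s$, and Theorem 3 applies. In the parameters of [5], the extinction threshold of a network of even or infinite size is therefore
$$J_*=\sqrt{|\bar\eta|}\,\min\Big\{4,\ 1+\coth\sqrt{|\bar\eta|}\Big\}. \tag{24}$$
The two branches meet at $\sqrt{|\bar\eta|}=\frac12\ln2$, $J=2\ln2$. For $\sqrt{|\bar\eta|}\ge\frac12\ln2$, Eq. (24) is sharp for odd $N$ as well. Table I collects the results.

| Coupling | FRE, positive initial rate | Network, $N$ even or infinite |
|---|---|---|
| $0<K<\min\{4,K_c\}$ | always converges to rest | always stops firing |
| $4<K<\min\{2\pi,K_c\}$ | always converges to rest | stable alternating state |
| $K>\min\{2\pi,K_c\}$ | no bound on the spike count | self-sustained activity exists |

*Table I. Identical excitable neurons with delayed excitation. The middle range is nonempty exactly when $D<\frac12\ln2$.*

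For example, $\bar\eta=-0.04$ and $J=1$ give $K=5$ and $K_c\approx6.07$. Every solution of the FRE with positive rate converges to rest. Yet the network has a stable rhythm in which each neuron fires once every $10\ln3\approx11$ delay times.

## VII. Conclusions and discussion

For $D\ge\frac12\ln2$, no firing pattern needs less excitation than full synchrony, and the line $J_c$ of [5] is a global extinction boundary. For shorter delays, the least excitation is reached by two equal clusters firing in alternation. For the shortest delays, the FRE overestimate this minimum by a factor $\pi/2$.

This does not contradict the exactness of the FRE. As noted in [5], the Lorentzian family is only one of many invariant families of an identical population. Our results show that the choice of family can decide whether activity survives at all. Weak noise or heterogeneity is expected to draw the population toward the Lorentzian family [5,12]. The alternating state might then become a long transient, but we have not proved this.

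Three further points remain open. We have not treated the equality cases $K=4$ and $K=K_c$. For odd $N$ and short delay, Theorem 1 holds but need not be optimal. Finally, for $K_c<K<\min\{K_s,2\pi\}$ the FRE have solutions with arbitrarily many spikes, and we do not know whether any of them stays active forever.
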